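\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill\mbox{$\Box$}\bigskip}

\newcommand{\Prob}{P_{rob}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bE}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{{\bf Order Statistics and Probabilistic Robust Control\\ under Limited Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Zhou found the joint distribution of the probability contents of $k$ order statistics without assuming continuity, and bounded it by the distribution for uniform samples. Their $N$ samples are mutually independent. We show that almost all of this independence can be given up. If only every $r$ of the samples are independent, their formula and their inequality hold, for all ranks and thresholds, with an error $O((\ln r)^9\sqrt{\Lambda/r})$, where $\Lambda=\ln(2+\min\{k,\ln N\})$. A relative error bound is proved for both tails. We also construct samples for which the inequality fails by a constant times $\min\{1,\sqrt{\Lambda/r}\}$. Hence the degree of independence needed for a fixed small error is $(\ln\ln N)^{1+o(1)}$. The results are applied to the tradeoff between performance and risk and to tolerance intervals.
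\end{abstract}

\section{Introduction}

Worst-case robustness analysis is often intractable, and a standard remedy is to evaluate the performance of the system at randomly drawn values of the uncertainty. Khargonekar and Tikku \cite{KT} and Tempo, Bai and Dabbene \cite{TBD} gave sample sizes for which the largest observed value is a reliable bound. Chen and Zhou \cite{CZ} treated any $k$ order statistics jointly. They computed the distribution of the probability contents for an arbitrary measurable performance function and showed that the continuous case is an upper bound. Comparisons of this kind go back to Scheff\'e and Tukey \cite{ST}.

Several assumptions of this theory have been relaxed. The scenario approach lets the design depend on the samples \cite{CG08,CG23}, and sharp bounds in terms of uniform order statistics have recently been obtained there \cite{Found,Simul}. Independent samples with different laws are covered by Bretagnolle's inequality; see \cite{PBDDR}. A crossing inequality for positively dependent samples and a restricted family of thresholds is proved in \cite{Cross}. These results do not cover samples that are only {\it $r$-wise independent}, which can be generated from $r$ random words however large the sample size $N$ is.

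The closest results on such samples come from the theory of pseudorandomness. An event involving $k$ order statistics is an intersection of $k$ threshold conditions on counts. For one threshold condition on unbiased bits, $r$-wise independence determines the probability to within $O(r^{-1/2})$; see Benjamini, Gurel-Gurevich and Peled \cite{BGP} and Diakonikolas et al.\ \cite{DGJSV,DKN}. For intersections of $k$ halfspaces, the bounds of \cite{DKN} and of Gopalan et al.\ \cite{GOWZ} need $r$ to be polynomial in $k$. They give nothing for a confidence band, where $k=N$. O'Donnell, Servedio and Tan \cite{OST} obtain polylogarithmic dependence on $k$, but for a specially built generator and not for every $r$-wise independent sample.

This leaves the question of how much independence the theorem of Chen and Zhou needs. We prove that its worst-case error under $r$-wise independence satisfies
\[
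c\min\Big\{1,\sqrt{\Lambda/r}\Big\}\ \le\ \mbox{error}\ \le\ C(\ln r)^9\sqrt{\Lambda/r},
\qquad \Lambda:=\ln\big(2+\min\{k,\ln N\}\big).
\]
The upper bound holds for all $N$, $k$ and $r\ge2$, and letting $r\to\infty$ returns the original theorem. The lower bound holds for large $N$ and $r\le\exp\sqrt{\ln N}$. To our knowledge both bounds are new when $k$ is unbounded.

The problem is set up in Section 2, and the distribution inequality is proved in Section 3. Section 4 applies it to the choice of a performance level. Section 5 contains the lower bound, and Section 6 deals with tolerance intervals.

\section{Problem Formulation and Motivations}

Let $q$ be a random vector of uncertain parameters and $u(q)$ a real measurable quantity, such as a closed-loop $H_\infty$ norm. Nothing is assumed about its distribution function $F_u$. Let each of $q^1,\dots,q^N$ have the law of $q$. The sample is {\it $r$-wise independent} if every subfamily with at most $r$ members is independent. We allow $r>N$, so an i.i.d.\ sample is $r$-wise independent for every $r$. The ordered values of $u(q^1),\dots,u(q^N)$ are $\hat u_1\le\dots\le\hat u_N$.

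Three probabilities will be studied:
\begin{itemize}
\item for ranks $1\le i_1<\dots<i_k\le N$ and thresholds $t\in[0,1]^k$,
\[
\tilde F(t):=\Prob\{F_u(\hat u_{i_1})<t_1,\ \dots,\ F_u(\hat u_{i_k})<t_k\};
\]
\item the probability that $\Prob\{u(q)>\hat u_n\}\le\varepsilon_n$ for all $n$ in a given set of ranks;
\item the probability that the intervals $[\hat u_m,\hat u_n]$ have prescribed contents.
\end{itemize}
An inner probability always refers to a fresh $q$, with the sample held fixed.

\subsection{Sampling with Few Random Bits}

In a computer, $q$ is a function of a uniformly distributed binary word. View the words as elements of a finite field, and evaluate a random polynomial of degree less than $r$ at $N$ distinct points. The values are $r$-wise independent \cite{Joffe}, so the whole experiment is specified by $r$ random words. Here $F_u$ is discrete, and a theorem that assumes continuity would not apply.

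\subsection{Choosing the Rank after the Experiment}

A designer usually inspects the observations before deciding which $\hat u_n$ to use as the performance level. The risk statement must then hold for all candidate ranks at once. This is why we need bounds that remain useful for large $k$.

\section{Distribution Inequality}

Let $\hat U_1\le\dots\le\hat U_N$ be the order statistics of $N$ i.i.d.\ uniform variables on $(0,1)$, and put
\[
G(t):=\Prob\{\hat U_{i_1}\le t_1,\dots,\hat U_{i_k}\le t_k\},\qquad
\tau_s:=\sup\{F_u(x):F_u(x)<t_s\},
\]
with $\sup\emptyset=0$. The following is Theorem 2 of \cite{CZ}, where $G$ is written as a Dirichlet integral.

\begin{theorem}[Chen and Zhou]\label{old}
For i.i.d.\ samples, $\tilde F(t)=G(\tau)\le G(t)$.
\end{theorem}

\begin{remark}
The proof in \cite{CZ} rests on the multinomial law of the counts, which is lost under $r$-wise independence. We group the thresholds into $O(\ln N)$ blocks according to their distance from $0$ or $1$, smooth each block, and combine the blocks by truncated inclusion--exclusion. Several devices are borrowed. Band-limited smoothing followed by Taylor expansion is from \cite{KNW,DKN}. Noise on dyadic counts is used in \cite{DNPR}, the kernel is Ingham's \cite{Ingham}, and this use of inclusion--exclusion appears in \cite{EGLNV}. The first power of $\Lambda$ is obtained in Lemma \ref{relative}, which bounds the smoothing error of a block by a small fraction of that block's own failure probability.
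\end{remark}

\subsection{Notation and Blocks}

Let $V_1,\dots,V_N$ be $r$-wise independent and uniform on $(0,N)$, with law $\bP$. The i.i.d.\ law is $\bP_0$; every statement about $\bP$ also applies to $\bP_0$. Let $S(I)$ be the number of points in $I$, and put $Z(I)=S(I)-|I|$. For $I=(0,x]$ we write $S(x)$ and $Z(x)$. Fix $x_1,\dots,x_k\in[0,N]$ and let
\[
A:=\{S(x_s)\ge i_s,\ s=1,\dots,k\},\qquad G:=\bP_0(A).
\]
A statistic has {\it degree} at most $d$ if it is a finite sum of bounded measurable functions, each depending on at most $d$ of the $V_j$. Statistics of degree at most $r$ have the same mean under $\bP$ and $\bP_0$.

The letter $C$ denotes absolute constants. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $|\Phi|\le1$ on ${\bf R}^m$ and the Fourier transform of $\Phi$ is supported in $\prod_i[-\omega_i,\omega_i]$, then $|\partial^\alpha\Phi|\le\prod_i\omega_i^{\alpha_i}$ (Bernstein; see \cite{Nik}). We call $\omega_i$ the bandwidth in the $i$-th variable.
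\item[(F2)] A binomial variable $X$ with mean $m$ satisfies $\|X-m\|_p\le C(\sqrt{pm}+p)$ for $p\ge2$, and $\Prob\{X\le m/2\}\le e^{-m/8}$. For even $p\le r$, the moment bound therefore holds for $Z(I)$ under $\bP$.
\item[(F3)] For nonnegative functions of disjoint groups of multinomial counts, all nondecreasing or all nonincreasing, the mean of the product is at most the product of the means \cite{JP}.
\item[(F4)] Decreasing events in independent real variables are positively correlated \cite{Harris}.
\item[(F5)] The volume of the parallel sections of a convex set is log-concave \cite{Prekopa}.
\end{itemize}

Fix a number $L\ge\max\{1,\ln r\}$ such that
\begin{equation}\label{stand}
L^9\sqrt{\Lambda/r}\le c_0,
\end{equation}
where $c_0$ is a small absolute constant, chosen last. Then $L^{18}\Lambda\le r$, and $r$ and $L$ exceed any prescribed absolute constant. We use this without further comment. Put
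\[
\eta:=L^6/\sqrt r,\qquad a:=1/(L\sqrt\Lambda),\qquad\mbox{so that }32\eta\le a,
\]
and choose powers of two
\[
\lambda\in\Big(\frac r{2L},\frac rL\Big],\qquad R\in[r^2,2r^2),\qquad
2^\ell\in\Big(\frac r{2L^4},\frac r{L^4}\Big].
\]

Let $x_s^*=\min\{x_s,N-x_s\}$ and $\rho_s=\sqrt{x_s^*}$. Let $A_*$ be the event that $S(x_s)\ge i_s$ for all $s$ with $x_s^*\le\lambda$. Any other index $s$ has a {\it level} $n\ge1$, defined by $\lambda R^{n-1}<x_s^*\le\lambda R^n$. Its {\it side} is left if $x_s\le N/2$ and right otherwise. The indices with a given level and side, if there are any, form a {\it block}. Number the blocks $b=1,\dots,B$ in order of nondecreasing level, and put
\[
p_b:=L+2\ln b,\qquad \beta_b:=e^{-p_b}.
\]
Since $B\le\min\{k,2+\ln N\}\le e^\Lambda$, we have
\begin{equation}\label{pb}
p_b\le4L\Lambda\le4r/L^{17},\qquad \sum_b\beta_b\le2e^{-L}.
\end{equation}
With $V_{(i)}$ the $i$-th smallest point, define the vertical and horizontal margins
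\[
M_b:=\min_{s\in b}\frac{S(x_s)-i_s}{\rho_s}=\min_{s\in b}\frac{x_s-i_s+Z(x_s)}{\rho_s},\qquad
H_b:=\min_{s\in b}\frac{x_s-V_{(i_s)}}{\rho_s}.
\]
Then $\{M_b\ge0\}=\{H_b\ge0\}$ and $A=A_*\cap\bigcap_b\{M_b\ge0\}$. Put
\[
\mu_b:=\bP_0\{M_b<0\}+\beta_b.
\]

We next define a coarse version of $M_b$ for a left block of level $n$. Let $o=0$ if $n=1$, and $o=\lambda R^{n-2}$ otherwise. The {\it octaves} of the block are the intervals $(2^\nu,2^{\nu+1}]$ that contain some $x_s$ with $s\in b$. There are at most $4L$ of them, and they lie in $(0,N)$. Cut each octave into $2^\ell$ equal {\it cells}. Since $b\le2n$, we have $p_b\le2Ln$, and so
\begin{equation}\label{big}
2^{\nu-\ell}\ge Lp_b,\qquad \eta2^{\nu/2}\ge Lp_b .
\end{equation}
The {\it probes} of an octave are the interval $(o,2^\nu]$ and the dyadic subintervals of the octave of generations $1,\dots,\ell$. A probe $I$ has the value $Y_I=2^{-\nu/2}Z(I)$. A block has at most $8r/L^3$ probes.

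Let $\bar S$ interpolate $S$ linearly on each cell. For $x_s$ in the octave $(2^\nu,2^{\nu+1}]$, binary expansion gives
\begin{equation}\label{expand}
\bar Z(x_s):=\bar S(x_s)-S(o)-(x_s-o)=2^{\nu/2}\sum_Ic_{sI}Y_I ,
\end{equation}
where $c_{sI}\in[0,1]$ and at most $\ell+2\le2L$ coefficients are nonzero. The coarse margin $\bar M_b$ is $M_b$ with $\bar Z(x_s)$ in place of $Z(x_s)$.

The noisy margin $\tilde M_b$ is obtained from $\bar M_b$ by replacing each $Y_I$ in (\ref{expand}) by $Y_I+\kappa W_I$, where $\kappa=\eta/(12L^2)$. The $W_I$ of all the blocks are i.i.d.\ and independent of the sample, with density proportional to
\begin{equation}\label{noise}
\prod_{j=1}^r\sinc^2(w/j),\qquad \sinc w:=\frac{\sin w}{w}.
\end{equation}
This density has bandwidth $2\sum_{j\le r}1/j\le4L$.

For a right block, make the same construction with the points $N-V_j$ and the thresholds $x_s^*$, and use $-\bar Z(x_s^*)$ in place of $Z(x_s)$. Arguments about a single block are written for the left side; the right side follows by reflection.

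Finally, divide the blocks into four {\it families} by side and by parity of level. Within a left family, the regions $(o,\lambda R^n]$ are disjoint. For fixed noise, $\tilde M_b$ is a nondecreasing function of counts in its own region. In a right family it is nonincreasing. Thus (F3) applies within each family.

\subsection{Lemmas}

\begin{lemma}\label{fool}
Let $D$ be an event determined by the noisy probe values of at most $L^2$ blocks, or the intersection of such an event with $A_*$. If $Q$ has degree at most $r/2$, then
\[
|\bE[Q\one_D]-\bE_0[Q\one_D]|\le e^{-r/3}\|Q\|_2 .
\]
\end{lemma}

\begin{pf}
Cut $T=\{x\in(0,N):\min\{x,N-x\}\le\lambda\}$ into intervals at the thresholds, and let $y$ be the vector of counts in these intervals. Both $\one_{A_*}$ and the constant $1$ can be written almost surely as $f(y)$, with $f$ a finitely supported $\{0,1\}$-valued function on the integer lattice. The interpolant $\sum_zf(z)\prod_i\sinc^2(\pi(y_i-z_i))$ takes values in $[0,1]$, because $\sum_{j\in{\bf Z}}\sinc^2(\pi(x-j))=1$.

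Averaging over the noise, we see that the conditional probability of $D$ given the sample is $\Phi(y,Y)$, where $0\le\Phi\le1$. The bandwidth of $\Phi$ is $2\pi$ in each $y_i$ and $\omega=4L/\kappa=48\sqrt r/L^3$ in each $Y_I$. Let $d=\lfloor r/2\rfloor$. By (F1), $\Phi(y,Y)$ differs from its Taylor polynomial of degree $d-1$ at the origin by at most $\Theta^d/d!$, where
\[
\Theta=2\pi S(T)+\omega\sum_I|Y_I| .
\]
The product of $Q$ with that polynomial has degree at most $r$. By the Cauchy--Schwarz inequality, it remains to show that $\|\Theta^d\|_2/d!\le e^{-r/3}/2$ under both laws.

There are $m\le8r/L$ probes. For $\sigma\in\{-1,1\}^m$, let $\Theta_\sigma$ be $\Theta$ with $\sigma_IY_I$ in place of $|Y_I|$. Then $\Theta^{2d}\le\sum_\sigma\Theta_\sigma^{2d}$, and the right side has degree at most $r$. Also
\[
\Theta_\sigma=\sum_j\zeta(V_j)-\int_0^N\zeta+2\pi|T|,\qquad
\zeta=2\pi\one_T+\omega\sum_I\sigma_I2^{-\nu/2}\one_I .
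\]
The left blocks contribute to $|\zeta|$ at most $2L\omega\sum_\nu2^{-\nu/2}\one_{(0,2^{\nu+1}]}$. This sum has at most $4L^3$ distinct values of $\nu$, all with $2^\nu\ge\lambda$. The contribution is thus bounded by $CL\omega/\sqrt\lambda\le1$, and the integral of its square is at most
\[
4L^2\omega^2\sum_{\nu,\nu'}2^{1-|\nu-\nu'|/2}\le CL^5\omega^2\le Cr/L .
\]
The right blocks behave in the same way. Hence $|\zeta|\le C$ and $\int\zeta^2\le Cr/L$. For $\theta=\pm2e$ it follows that
\[
\bE_0e^{\theta\Theta_\sigma}\le\exp\Big(\int(e^{\theta\zeta}-1-\theta\zeta)+C\lambda\Big)\le e^{Cr/L}.
\]
Since $x^{2d}\le(2d)!\,(2e)^{-2d}\cosh(2ex)$ and $\sqrt{(2d)!}\le2^dd!$, we obtain $\|\Theta^d\|_2/d!\le e^{-d}2^{m/2}e^{Cr/L}\le e^{-r/3}/2$.
\end{pf}

\begin{lemma}\label{round}
Fix a block $b$ and put $j_b=\lceil p_b/L\rceil$. Let ${\cal F}$ be generated by the values of $S$ at $o$ and at the endpoints of the cells. There is an event $\Gamma_b\in{\cal F}$ with $\bP(\Gamma_b^c)\le\beta_b^4$ on which $|Z(o)|\le\eta\rho_s/2$ for all $s\in b$. There are also a variable $\Delta'\ge|\tilde M_b-\bar M_b|$ depending only on the noise, and statistics $Q_j\ge0$ of degree at most $r/2$, such that for $1\le j\le j_b$:
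\begin{itemize}
\item[(a)] $\bP\{\Delta'>j\eta\}\le e^{-jL}$ and $\|Q_j\|_2\le e^{-jL}$;
\item[(b)] on $\Gamma_b$ we have $\bE_0[Q_j\mid{\cal F}]\le e^{-jL}$, and $Q_j\ge1$ whenever $|M_b-\bar M_b|>j\eta$.
\end{itemize}
\end{lemma}

\begin{pf}
Take $\Delta'=2L\kappa\max_I|W_I|$. The product (\ref{noise}) is at least $1-\pi^2/18$ for $|w|\le1$, and it is at most $(i/|w|)^{2i}$ for each integer $1\le i\le r$. Integration gives $\bP\{|W_I|>ei\}\le Ce^{-2i}$. With $i=\lceil2jL\rceil$, this yields $\bP\{|W_I|>6jL\}\le Ce^{-4jL}$. There are at most $r\le e^L$ probes, so the bound on $\Delta'$ follows.

Let $\Gamma_b$ be the event that $S(J)\le2|J|$ for every cell $J$ and that $|Z(o)|\le\eta\sqrt{Ro}/2$. Apply (F2) with an even $p\in[6p_b,6p_b+2]$. By (\ref{pb}) and (\ref{big}), each of these at most $r+1$ conditions fails with probability at most $e^{-p}$. Thus $\bP(\Gamma_b^c)\le\beta_b^4$.

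Let $\lambda_b$ be the power of two in $[p_b,2p_b)$. Consider the dyadic subintervals $I$ of each cell $J$ with $|I|=2^{-h}|J|\ge\lambda_b$ and $h\ge1$. Put $Z'(I)=S(I)-2^{-h}S(J)$. For an even $p\in[3jL,3jL+2]$ define
\[
Q_j=\sum_I\Big(\frac{Z'(I)}{\theta_I}\Big)^p,\qquad \theta_I=\frac{j\eta\,2^{\nu/2-h/4}}{40}.
\]
Note that $p\le7p_b\le7|I|$. Under $\bP_0$ and given ${\cal F}$, the variable $Z'(I)$ is a centered binomial, and on $\Gamma_b$ the binomial has mean at most $2|I|$. Its conditional $L^p$ norm is therefore at most $C\sqrt{p|I|}$. Since $Z'(I)=Z(I)-2^{-h}Z(J)$, the same bound holds for its unconditional $L^{2p}$ norm. Now
\[
C\sqrt{p|I|}/\theta_I\le C\sqrt L\,2^{-\ell/2}\eta^{-1}2^{-h/4}\le e^{-1}2^{-h/4}.
\]
So the conditional mean of $Q_j$ on $\Gamma_b$, and its $L^2$ norm, are at most $re^{-p}\sum_{h\ge1}2^{h(1-p/4)}\le e^{-jL}$.

Suppose that $\Gamma_b$ holds and $Q_j<1$. The part of a cell to the left of $x_s$ consists of at most one $I$ of each generation and a piece of one interval $I'$ of length $\lambda_b$. On that piece, the increment of $S-\bar S$ is at most $|Z'(I')|+2\lambda_b$ in absolute value. Since $\sum_{h\ge1}2^{-h/4}<6$, (\ref{big}) gives
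\[
|S(x_s)-\bar S(x_s)|\le\tfrac7{40}j\eta2^{\nu/2}+2\lambda_b\le j\eta\rho_s/2 .
\]
As $Z(x_s)-\bar Z(x_s)=S(x_s)-\bar S(x_s)+Z(o)$, we conclude that $|M_b-\bar M_b|\le j\eta$.
\end{pf}

The next lemma concerns independent samples only.

\begin{lemma}\label{shift}
There are an absolute constant $K\ge e$ and events $\Omega_b$ with $\bP_0(\Omega_b^c)\le\beta_b$ such that, for all integers $1\le j\le p_b$:
\begin{itemize}
\item[(a)] if $|y|\le ja$, then $\bP_0\{H_b<y\}+\beta_b$ and $\mu_b$ are within a factor $K^j$ of each other, and so are $\bP_0\{H_b\ge y\}+\beta_b$ and $\bP_0\{H_b\ge0\}+\beta_b$;
\item[(b)] on $\Omega_b$, $H_b\ge8j\eta$ implies $M_b\ge j\eta$, and $M_b\ge-j\eta$ implies $H_b\ge-8j\eta$.
\end{itemize}
\end{lemma}

\begin{pf}
(a) Let $\rho(x)=\sqrt x$ on $[\lambda R^{n-1},\min\{\lambda R^n,N/2\}]$, and extend $\rho$ linearly on each side so that $\rho(0)=\rho(N)=0$. Then $|\rho'|\le\lambda^{-1/2}$ and $\int\rho'^2\le2+\frac14\ln R\le L$. Put $p=p_b/j\ge1$. By (\ref{pb}), $p|y\rho'|\le1/2$, so $x\mapsto x-y\rho(x)$ is an increasing bijection of $[0,N]$.

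Applying its inverse to the points gives an i.i.d.\ sample with density $(1-y\rho')/N$. Call its law $\bP_y$. Then $\bP_0\{H_b<y\}=\bP_y\{H_b<0\}$. Since $\int\rho'=0$, for $m\in\{p,1-p\}$ we have
\[
\bE_0\Big(\frac{d\bP_y}{d\bP_0}\Big)^m=\Big(\frac1N\int_0^N(1-y\rho')^m\Big)^N\le e^{Cp^2y^2L}\le e^{Cjp}.
\]
The last step uses $p_ba^2L\le4$. H\"older's inequality now gives $\bP_y(D)\le e^{Cj}\bP_0(D)^{1-1/p}$ for every event $D$, and the same with the two laws exchanged. Finally, $x^{1-1/p}\le e^j(x+\beta_b)$ for $x\ge0$.

(b) For each octave, cut $(0,\min\{N,2^{\nu+2}\}]$ into consecutive intervals of length $2\eta2^{(\nu+1)/2}$, and discard any remainder. Let $\Omega_b$ be the event that each of these intervals contains at least half its expected number of points. Put $v=\eta2^{\nu/2}\ge Lp_b$. By (F2), the probability of failure for one octave is at most $2^{\nu+2}e^{-v/4}\le4rv^2e^{-v/4}\le\beta_b^2$. Hence $\bP_0(\Omega_b^c)\le\beta_b$.

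By (\ref{pb}), $8j\eta\le\sqrt\lambda\le\rho_s$. The two intervals of length $8j\eta\rho_s$ adjacent to $x_s$ therefore lie in $(0,2x_s]$. Each contains at least $j$ of the intervals just defined, and so, on $\Omega_b$, at least $j\eta\rho_s$ points. Both implications follow.
\end{pf}

\begin{lemma}\label{relative}
We have $\bP_0\{\tilde M_b<2\eta\}\le C\mu_b$. Moreover, the event
\[
D_b:=\big\{\min\{M_b,\tilde M_b\}<2\eta,\ |M_b-\tilde M_b|>2\eta\big\}
\]
satisfies $\bP(D_b)\le Ce^{-L}\mu_b+3\beta_b$.
\end{lemma}

\begin{pf}
Let $j\ge1$ be an integer. Then $\bP_0\{M_b<j\eta\}\le K^j\mu_b$. This follows from Lemma \ref{shift} if $j\le p_b$, and otherwise the right side exceeds $1$. By Lemma \ref{round}(b), on $\Gamma_b$ the conditional $\bP_0$-probability of $|M_b-\bar M_b|\le\eta$ is at least $1/2$. As $\bar M_b$ is ${\cal F}$-measurable,
\[
\bP_0\{\bar M_b<j\eta\}\le2\bP_0\{M_b<(j+1)\eta\}+\beta_b^4\le CK^j\mu_b .
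\]
Splitting according to the size of $\Delta'$, which is independent of the sample, gives
\[
\bP_0\{\tilde M_b<j\eta\}\le\sum_{i=0}^{j_b-1}e^{-iL}\,\bP_0\{\bar M_b<(j+i+1)\eta\}+\beta_b\le CK^j\mu_b .
\]
This proves the first assertion.

We now pass to $\bP$. Put $Q_0=1$. For $0\le i\le j_b$, use in turn $\bP\{\Delta'\le\eta\}\ge1/2$, Lemma \ref{fool} and Lemma \ref{round}:
\begin{align*}
\bE[Q_i;\ \bar M_b<j\eta]&\le2\,\bE[Q_i;\ \tilde M_b<(j+1)\eta]\\
&\le2\,\bE_0[Q_i;\ \tilde M_b<(j+1)\eta]+2e^{-iL}e^{-r/3}\\
&\le2e^{-iL}\big(\bP_0\{\tilde M_b<(j+1)\eta\}+\beta_b^2+e^{-r/3}\big)\ \le\ Ce^{-iL}K^j\mu_b .
\end{align*}
In the third line we conditioned on ${\cal F}$ and the noise on $\Gamma_b$, and applied the Cauchy--Schwarz inequality on $\Gamma_b^c$. With $\Delta=\max\{\Delta',|M_b-\bar M_b|\}$, it follows that
\[
\bP(\Gamma_b,\ \Delta>i\eta,\ \bar M_b<j\eta)\le Ce^{-iL}K^j\mu_b,\qquad1\le i\le j_b .
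\]
On $D_b$ we have $\Delta>\eta$ and $\bar M_b<2\eta+\Delta$. Also $\bP(\Gamma_b,\ \Delta>j_b\eta)\le2\beta_b$. Splitting according to $i\eta<\Delta\le(i+1)\eta$, we get
\[
\bP(D_b)\le C\mu_b\sum_{i\ge1}e^{-iL}K^{i+3}+3\beta_b\le Ce^{-L}\mu_b+3\beta_b .
\]
\end{pf}

\begin{lemma}\label{global}
Suppose $G\ge e^{-L/2}$, and let $g(y)=\bP_0(A_*\cap\bigcap_b\{H_b\ge y\})$. Then
\[
\sum_b\mu_b\le CL(1-G+e^{-L}),\qquad
|g(\pm32\eta)-G|\le CL^9\sqrt{\Lambda/r}\;G(1-G+e^{-L}).
\]
\end{lemma}

\begin{pf}
We use the inequality $-\ln x\le2L(1-x)$, valid for $e^{-L}\le x\le1$.

Let $M_b'$ be $M_b$ with $Z(x_s)-Z(o)$ in place of $Z(x_s)$. It is a monotone function of counts in the region of the block, and $|M_b'-M_b|\le\eta$ on $\Gamma_b$. Apply (F3) to the family with the largest sum of the numbers $\bP_0\{M_b'<-\eta\}$. This gives
\[
G-e^{-L}\le\bP_0\{M_b'\ge-\eta\mbox{ for all }b\}\le\exp\Big(-\frac14\sum_b\bP_0\{M_b'<-\eta\}\Big).
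\]
By Lemma \ref{shift},
\[
\bP_0\{M_b'<-\eta\}\ge\bP_0\{M_b<-2\eta\}-\beta_b\ge\bP_0\{H_b<-16\eta\}-2\beta_b\ge\mu_b/K-3\beta_b .
\]
Taking logarithms proves the first assertion.

The event defining $g(y)$ is given by inequalities that are linear in $(V_{(1)},\dots,V_{(N)},y)$. By (F5), $\psi=-\ln g$ is convex. It is also nonnegative and nondecreasing. Lemma \ref{shift}(a) gives $\bP_0\{H_b\ge a\}\ge G/K-\beta_b\ge e^{-L}$ and $\bP_0\{H_b<a\}\le K\mu_b$. The events $A_*$ and $\{H_b\ge a\}$ are decreasing in every $V_j$, and $\bP_0(A_*)\ge G$. So (F4) yields
\[
\psi(a)\le2L(1-G)+2LK\sum_b\mu_b\le CL^2(1-G+e^{-L}).
\]
By convexity,
\[
|\psi(\pm32\eta)-\psi(0)|\le\frac{32\eta}a\,\psi(a)\le CL^9\sqrt{\Lambda/r}\,(1-G+e^{-L}).
\]
This is at most $1$ by (\ref{stand}). Since $g(0)=G$, the second assertion follows.
\end{pf}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $u$ be measurable and let the samples be $r$-wise independent, $r\ge2$. For $\delta\in(0,1]$ put
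\begin{equation}\label{gamma}
\gamma:=C_0\Big(\ln\frac r\delta\Big)^9\sqrt{\frac{\ln(2+\min\{k,\ln N\})}{r}} .
\end{equation}
If $\gamma\le1$, then for all ranks and thresholds
\begin{equation}\label{formula}
|\tilde F(t)-G(\tau)|\le\gamma\,G(\tau)\big(1-G(\tau)\big)+\delta .
\end{equation}
In particular,
\begin{equation}\label{ineq}
\tilde F(t)\le G(t)+\gamma\,G(t)\big(1-G(t)\big)+\delta .
\end{equation}
\end{theorem}

\begin{pf}
Write $u_j=u(q^j)$. Take i.i.d.\ uniform variables $\xi_j$, independent of the sample, and put
\begin{equation}\label{pit}
U_j=F_u(u_j-)+\xi_j\big(F_u(u_j)-F_u(u_j-)\big).
\end{equation}
The $U_j$ are uniform and $r$-wise independent. If $F_u(u_j)<t_s$, then $U_j\le\tau_s$. Otherwise $U_j\ge F_u(u_j-)\ge\tau_s$. Thus, with $V_j=NU_j$ and $x_s=N\tau_s$, we have $\tilde F(t)=\bP(A)$ and $G(\tau)=G$. Take $L=3\ln(r/\delta)$. For $C_0$ large enough, $\gamma\le1$ implies (\ref{stand}).

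Suppose first that $G\ge e^{-L/2}$. For $y=\pm2\eta$, let $X$ be the number of blocks with $\tilde M_b<y$, and put $\tilde A(y)=A_*\cap\{X=0\}$. By Lemmas \ref{relative} and \ref{global}, $\bE_0X\le CL$. Let $X'$ be the contribution of one family. Applying (F3) for fixed noise and then averaging over the independent noises, we get $\bE_081^{X'}\le\exp(80\,\bE_0X')$. H\"older's inequality over the four families gives $\bE_03^X\le e^{CL}$. Hence, for $J=\lfloor L^2\rfloor$,
\[
\bE_0\binom XJ\le2^{-J}\bE_03^X\le e^{-L}.
\]
Multiply the Bonferroni inequality
\[
\Big|\one_{\{X=0\}}-\sum_{j<J}(-1)^j\binom Xj\Big|\le\binom XJ
\]
by $\one_{A_*}$. For $j\le J$, the variable $\one_{A_*}\binom Xj$ is a sum of $\binom Bj$ indicators covered by Lemma \ref{fool}. Since $\sum_{j\le J}\binom Bj\le(B+1)^J\le e^{2L^2\Lambda}\le e^{r/6}$,
\begin{equation}\label{noisy}
|\bP(\tilde A(y))-\bP_0(\tilde A(y))|\le2e^{-L}+e^{-r/6}\le3e^{-L}.
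\end{equation}

Outside $D_b$ we have
\[
M_b\ge4\eta\ \Rightarrow\ \tilde M_b\ge2\eta\ \Rightarrow\ M_b\ge0\ \Rightarrow\ \tilde M_b\ge-2\eta\ \Rightarrow\ M_b\ge-4\eta .
\]
By Lemmas \ref{relative} and \ref{global}, $\bigcup_bD_b$ has probability at most $CLe^{-L}$ under either law. Use the two middle implications under $\bP$, and then (\ref{noisy}). Under $\bP_0$, use the two outer implications and Lemma \ref{shift}(b) with $j=4$. The result is
\[
g(32\eta)-CLe^{-L}\le\bP(A)\le g(-32\eta)+CLe^{-L}.
\]
Lemma \ref{global} now gives
\begin{equation}\label{almost}
|\bP(A)-G|\le CL^9\sqrt{\Lambda/r}\;G(1-G)+CLe^{-L}.
\end{equation}

If $G<e^{-L/2}$, move all the $x_s$ continuously towards $N$ until the $\bP_0$-probability of the enlarged event equals $e^{-L/2}$. Applying (\ref{almost}) to that event gives $\bP(A)\le3e^{-L/2}$, and so $|\bP(A)-G|\le3e^{-L/2}$.

In both cases the additive term is at most $e^{-L/3}\le\delta$, which proves (\ref{formula}). Inequality (\ref{ineq}) follows because $G(\tau)\le G(t)$ and $x+\gamma x(1-x)$ is nondecreasing on $[0,1]$.
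\end{pf}

\begin{remark}
For an i.i.d.\ sample, let $r\to\infty$ and then $\delta\to0$. Both parts of Theorem \ref{old} result.
\end{remark}

\section{Performance and Confidence Tradeoff}

Failure probabilities in robust control are small, so an additive error bound alone is of little use. The factor $G(1-G)$ in Theorem \ref{main} gives a relative bound, which covers all candidate performance levels at once.

\begin{theorem}\label{trade}
Let the samples be $r$-wise independent, let ${\cal N}$ be a set of $k$ ranks, and suppose $\gamma\le1$ in (\ref{gamma}). Given $\varepsilon_n^+,\varepsilon_n^-\in[0,1]$, put
\[
\alpha^+=\Prob\{\exists n\in{\cal N}:\hat U_n<1-\varepsilon_n^+\},\qquad
\alpha^-=\Prob\{\exists n\in{\cal N}:\hat U_n>\varepsilon_n^-\}.
\]
Then
\begin{align*}
\Prob\big\{\Prob\{u(q)>\hat u_n\}\le\varepsilon_n^+\mbox{ for all }n\in{\cal N}\big\}&\ge1-(1+\gamma)\alpha^+-\delta,\\
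\Prob\big\{\Prob\{u(q)<\hat u_n\}\le\varepsilon_n^-\mbox{ for all }n\in{\cal N}\big\}&\ge1-(1+\gamma)\alpha^--\delta .
\end{align*}
\end{theorem}

\begin{pf}
The order statistics of the variables (\ref{pit}) satisfy $F_u(\hat u_n-)\le U_{(n)}\le F_u(\hat u_n)$. The second event thus contains $\{U_{(n)}<\varepsilon_n^-\mbox{ for all }n\in{\cal N}\}$. Apply the lower bound in (\ref{formula}) to the sample $(U_j)$, for which $G=1-\alpha^-$. For the first event, use the sample $(1-U_j)$.
\end{pf}

For example, let $k=N$ and $\delta=\alpha^+/100$. A degree of independence equal to $(\ln\ln N)^{1+o(1)}$ times a fixed power of $\ln(2/\alpha^+)$ makes $\gamma\le1/100$. The designer may then choose the rank after seeing the data, and the reported risk bound is wrong with probability at most $1.02\,\alpha^+$.

\section{Minimum Degree of Independence}

Theorem \ref{main} says how much independence suffices. We now show that nearly as much is necessary. Lower bounds for a single threshold are given in \cite{BGP,DILV}. Our construction perturbs the counts at $k$ widely separated scales, so that the errors add up.

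\begin{theorem}\label{lower}
There are absolute constants $c,C_1>0$ with the following property. Let $r\ge2$, $k\ge1$ and $N\ge(C_1kr)^{4(k+1)}$, and let $u(q)=q$ be uniform on $(0,1)$. Then there are an $r$-wise independent sample of size $N$, and at most $k$ ranks and thresholds, such that
\[
\tilde F(t)\ge G(t)+c\min\Big\{1,\sqrt{\ln(2k)/r}\Big\}.
\]
\end{theorem}

\begin{pf}
Replacing $k$ by $\lfloor e^{r/2}/2\rfloor$ if necessary, assume $2\ln(2k)\le r$. Let $z$ be the point at which the standard normal upper tail equals $1/(4k)$. The usual tail bounds give $c\sqrt{\ln(2k)}\le z\le\sqrt r$ and $e^{-z^2/2}\ge z/(2k)$. In this proof put $R=(C_1kr)^4$ and $x_{k+1}=N$, and for $s\le k$ put
\[
x_s=R^s,\qquad t_s=x_s/N,\qquad i_s=\lceil x_s-z\sqrt{x_s}\rceil .
\]
For an i.i.d.\ sample, given $S(x_{s+1})=n$, the count $S(x_s)$ has the binomial law ${\cal B}_{s,n}$ with parameters $n$ and $x_s/x_{s+1}$.

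Call a value $n$ of $S(x_s)$ {\it typical} if $|n-x_s|\le R^{1/4}\sqrt{x_s}$. If $n$ is a typical value of $S(x_{s+1})$, then ${\cal B}_{s,n}$ has mean $x_s+O(R^{-1/4}\sqrt{x_s})$ and variance $x_s(1+O(R^{-3/4}))$. Stirling's formula then gives, for integers $m=x_s+y\sqrt{x_s}$,
\begin{equation}\label{local}
{\cal B}_{s,n}(m)\ge c\,x_s^{-1/2}e^{-y^2/2}\qquad\mbox{if }|y|\le R^{1/6}.
\end{equation}

We construct a signed measure that can be added to ${\cal B}_{s,n}$. Let $d=r+1$, $h=\lfloor\sqrt{x_s/(d+2)}\rfloor$ and $w=h/\sqrt{x_s}$, so that $zw\le1$. The sequence $\binom dje^{-zwj}$ is largest at $j_0=\lfloor(d+1)/(1+e^{zw})\rfloor\ge d/8$. The second differences of its logarithm are at most $-4/(d+2)$. Therefore
\begin{equation}\label{envelope}
\binom d{j_0+l}\Big/\binom d{j_0}\le\exp\Big(zwl-\frac{2|l|(|l|-1)}{d+2}\Big)\le2\exp\Big(zwl-\frac{l^2w^2}2\Big).
\end{equation}
For integers $-j_0\le l\le d-j_0$ and $0\le v<h$, define
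\[
\sigma_s(i_s+lh+v)=c_1(-1)^l\,x_s^{-1/2}e^{-z^2/2}\binom d{j_0+l}\Big/\binom d{j_0}.
\]
For each $v$ this is a finite difference of order $d$, so $\sigma_s$ annihilates polynomials of degree at most $r$.

At the point $m=i_s+lh+v$ we have $|y-(lw-z)|\le w$ and $|y|\le2\sqrt{d+2}\le R^{1/6}$. By (\ref{envelope}), $|\sigma_s(m)|\le Cc_1x_s^{-1/2}e^{-y^2/2}$. For a small absolute constant $c_1$, (\ref{local}) shows that ${\cal B}_{s,n}+\sigma_s$ is a probability measure on $\{0,\dots,n\}$ whenever $n$ is typical. The identity $\sum_{l\ge0}(-1)^l\binom d{j_0+l}=\binom{d-1}{j_0-1}$ gives
\[
\sigma_s([i_s,\infty))=c_1we^{-z^2/2}j_0/d\ \ge\ \Delta:=c_2z/(k\sqrt r),
\]
with $c_2>0$ an absolute constant.

Generate the sample for $s=k,\dots,1$ as follows. Given the $n$ indices whose points lie below $x_{s+1}$, draw a size from ${\cal B}_{s,n}+\sigma_s$ if $n$ is typical, and from ${\cal B}_{s,n}$ otherwise. Send a uniformly chosen subset of that size below $x_s$. At the end, place the points independently and uniformly in their assigned intervals, and divide by $N$. The first $r$ factorial moments of each size are those of the binomial law. Hence, given the past, any $r$ or fewer of the remaining indices are sent down independently with probability $x_s/x_{s+1}$. The sample is therefore uniform and $r$-wise independent.

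For typical $n$, the Berry--Esseen and Chebyshev inequalities show that ${\cal B}_{s,n}$ gives mass $1-1/(4k)$ to the typical values in $[i_s,\infty)$, up to an error $\zeta=O(R^{-1/4})$. It gives mass at most $\zeta$ to the atypical values. The measure $\sigma_s$ is supported on typical values. Thus
\[
\tilde F(t)\ge\Big(1-\frac1{4k}+\Delta-\zeta\Big)^k,\qquad
G(t)\le\Big(1-\frac1{4k}+\zeta\Big)^k+k\zeta .
\]
For $C_1$ large we have $\zeta\le\Delta/20$, and the difference is at least $k\Delta/2=c_2z/(2\sqrt r)$.
\end{pf}

Let ${\cal E}(N,k,r)$ be the supremum of $|\tilde F(t)-G(\tau)|$ over all quantities $u(q)$, all $r$-wise independent samples of size $N$, and all choices of at most $k$ ranks and thresholds.

\begin{corollary}\label{order}
For $N$ above an absolute constant, $1\le k\le N$ and $2\le r\le\exp\sqrt{\ln N}$,
\[
c\min\Big\{1,\sqrt{\Lambda/r}\Big\}\le{\cal E}(N,k,r)\le C(\ln r)^9\sqrt{\Lambda/r}.
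\]
The upper bound holds for all $N$ and all $r\ge2$. For fixed $\varepsilon\in(0,c)$, the least $r$ with ${\cal E}(N,N,r)\le\varepsilon$ is $(\ln\ln N)^{1+o(1)}$.
\end{corollary}

\begin{pf}
For the upper bound, take $\delta=1/r$ in Theorem \ref{main}; the bound is trivial if $\gamma>1$. For the lower bound, apply Theorem \ref{lower} with $\min\{k,\lfloor(\ln N)^{1/3}\rfloor\}$ in place of $k$. When $k=N$ is large, these bounds show that $r\ge c^2\Lambda/\varepsilon^2$ is necessary and $r\ge\Lambda(\ln\Lambda)^{19}$ is sufficient.
\end{pf}

\begin{remark}
No fixed $r$ gives a small error for all sample sizes. We do not know whether the factor $(\ln r)^9$ can be removed, as it can for one threshold on unbiased bits. The exponent and the constants have not been optimized, so Theorem \ref{main} determines the rate but does not supply practical values of $r$.
\end{remark}

\section{Quantity Range and Distribution-Free Tolerance Intervals}

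Intersecting the two events of Theorem \ref{trade} gives simultaneous tolerance intervals.

\begin{corollary}
Under the assumptions of Theorem \ref{trade}, with probability at least $1-(1+\gamma)(\alpha^++\alpha^-)-2\delta$,
\[
\Prob\{\hat u_m\le u(q)\le\hat u_n\}\ge1-\varepsilon_m^--\varepsilon_n^+\qquad\mbox{for all }m\le n\mbox{ in }{\cal N}.
\]
\end{corollary}

The whole distribution can be estimated in the same way. Let $F_N$ be the empirical distribution function of the observations. Take $k=N$, $\varepsilon_n^+=\min\{1,1-n/N+\varepsilon\}$ and $\varepsilon_n^-=\min\{1,(n-1)/N+\varepsilon\}$. Massart \cite{Massart} proved that $\alpha^\pm\le e^{-2N\varepsilon^2}$ whenever the right side is at most $1/2$. In the other case the following bound is trivial.

\begin{corollary}
If the samples are $r$-wise independent and $\gamma\le1$ in (\ref{gamma}) with $k=N$, then for every $\varepsilon>0$,
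\[
\Prob\Big\{\sup_x|F_N(x)-F_u(x)|>\varepsilon\Big\}\le2(1+\gamma)e^{-2N\varepsilon^2}+2\delta .
\]
\end{corollary}

\end{document}
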